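# On Spectral Learning with Few Coupling Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

The representer theorem of spectral learning writes a minimal norm interpolant for $n$ tasks as a combination of the input matrices, multiplied by an $n\times n$ matrix $R$. We ask what is lost when $R$ is confined to a linear space of dimension $k$, and which space loses least. For the trace norm and the spectral norm, and every integer $1\le g\le n$, we show that the least dimension giving the approximation factor $(1+\sqrt g)/2$ is $n^2/(2g)$, up to an additive error of at most $n$. The upper bound comes from splitting the tasks into $g$ fixed groups, and it holds for every orthogonally invariant norm. For the Schatten $p$-norm with $p\neq2$, the best factor is asymptotic to $\frac12(n^2/2k)^{|1/p-1/2|}$ when $n\ll k\ll n^2$. The lower bounds rest on an analogue of Turán's theorem for arbitrary subspaces of matrices. This theorem also gives asymptotically sharp bounds for the Lovász number of a non-commutative graph and for the number of observables needed to estimate the entropy of a quantum state.

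**Keywords:** minimal norm interpolation, multi-task learning, orthogonally invariant norms, output kernels, representer theorem, Turán's theorem

## 1. Introduction

This paper concerns the number of parameters needed to describe a matrix learned by spectral regularization. Given real $d\times n$ input matrices $X_1,\dots,X_m$, let $I(W)=(\langle W,X_i\rangle)_{i=1}^m$ and consider the problem

$$\phi(I,y):=\min\{\|W\|: I(W)=y\}, \tag{1}$$

where $\|\cdot\|$ is an orthogonally invariant norm (OI-norm). Argyriou, Micchelli and Pontil (2010, Theorem 16) proved that, for a class of OI-norms containing the Schatten $p$-norms with $p<\infty$, every solution has the form

$$W=\Big(\sum_{i=1}^m c_iX_i\Big)R \tag{2}$$

with $R$ positive semidefinite.

In multi-task learning the columns of $W$ are the tasks, and $R$ couples them. For fixed positive definite $R$, formula (2) describes kernel interpolation with the matrix-valued kernel $\langle x,x'\rangle R$. Spectral learning thus selects a kernel from a family with $n(n+1)/2$ parameters. With many tasks and few examples per task, these parameters far outnumber the $m$ coefficients $c_i$. At the other extreme, the classical representer theorem takes $R$ to be the identity and does not couple the tasks.

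We study what lies in between. *If $R$ must belong to a prescribed linear space of dimension $k$, how close to optimal can an interpolant of the form (2) be, and which space should be prescribed?* Candidates include banded matrices, Toeplitz matrices, matrices supported on a graph, and random subspaces.

The answer is that, for the Schatten norms, no candidate is asymptotically better than splitting the tasks into fixed groups of equal size. With $g$ groups, the trace norm increases by a factor of exactly $(1+\sqrt g)/2$ in the worst case. Any other space with this guarantee saves at most $n$ of the roughly $n^2/(2g)$ parameters.

For spaces defined by a pattern of zeros, the obstruction is an independent set in a graph, which Turán's theorem supplies. A general subspace has no underlying graph. Our main tool is a theorem showing that the spectral consequence of an independent set persists for every subspace, with Turán's constant.

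Section 2 defines the approximation factor and shows that exact solutions require all symmetric matrices $R$. Section 3 proves the Turán theorem for subspaces. Section 4 derives the trade-off and extends the lower bounds to arbitrary linear families of kernels. Auxiliary results are collected in the appendix.

## 2. Background

We first fix notation and make the question precise.

### 2.1 Notation

Throughout, $d\ge n\ge2$ and $\mathbb N_n=\{1,\dots,n\}$. We write $M_{d,n}$ for the real $d\times n$ matrices, with $\langle W,X\rangle=\operatorname{tr}(W^\top X)$. The symmetric and the positive semidefinite $n\times n$ matrices are $\mathbf S^n$ and $\mathbf S^n_+$, and $\mathrm{Id}$ is the identity. The adjoint of $I$ is $I^*(c)=\sum_ic_iX_i$.

For $s\in(0,\infty]$, $\|W\|_s$ is the $\ell_s$ (quasi-)norm of the singular values of $W$. For $p\in[1,\infty]$, we let $q$ be the conjugate exponent and put

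$$\theta=\Big|\frac1p-\frac12\Big|=\Big|\frac1q-\frac12\Big|.$$

The positive and negative parts of $H\in\mathbf S^n$ are $H_+,H_-\in\mathbf S^n_+$, so that $H=H_+-H_-$ and $H_+H_-=0$.

### 2.2 Restricted Representer Theorems

**Definition 1** *For a linear subspace $\mathcal S\subseteq M_{n,n}$, let*

$$\phi_{\mathcal S}(I,y)=\inf\{\|W\|:W=I^*(c)R,\ c\in\mathbb R^m,\ R\in\mathcal S,\ I(W)=y\},$$

*with $\inf\emptyset=\infty$. The approximation factor $\alpha(\mathcal S)$ is the supremum of $\phi_{\mathcal S}(I,y)/\phi(I,y)$ over all $m$, all $I$ and all nonzero $y$ in the range of $I$. For the Schatten $p$-norm we write $\alpha_p(\mathcal S)$.*

Both $c$ and $R$ may depend on the data in any way, and $R$ need not be symmetric. The definition also bears on regularization with an arbitrary data term. If $\hat W$ is a regularized solution, take $y=I(\hat W)$. Then matrices of the restricted form give the same fit, with norms arbitrarily close to or below $\alpha(\mathcal S)\|\hat W\|$.

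No saving is possible if exact solutions are required.

**Proposition 2** *If the OI-norm is not a multiple of the Frobenius norm and $\alpha(\mathcal S)=1$, then $\mathcal S\supseteq\mathbf S^n$.*

**Proof** Let $f$ be the symmetric gauge function of the dual norm. There is a vector $\sigma$ with positive entries at which $\lambda=\nabla f(\sigma)$ exists and is not parallel to $\sigma$. Otherwise, by Euler's identity, the locally Lipschitz function $f(x)/\|x\|_2$ would have zero gradient almost everywhere on the positive orthant, and would be constant.

Let $X=U\operatorname{Diag}(\sigma)V^\top$, where $U\in M_{d,n}$ has orthonormal columns and $V$ is any orthogonal matrix. The dual norm is differentiable at $X$ with gradient $U\operatorname{Diag}(\lambda)V^\top$ (Lewis, 1995). This gradient is therefore the only matrix of minimal norm with $\langle W,X\rangle=f(\sigma)$. Since $X\mathcal S$ is closed and $\alpha(\mathcal S)=1$, it belongs to $X\mathcal S$. Hence

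$$V\operatorname{Diag}(\lambda_i/\sigma_i)V^\top\in\mathcal S .$$

Interchange two columns of $V$ with different ratios $\lambda_i/\sigma_i$ and subtract. This shows that $uu^\top-vv^\top\in\mathcal S$ for all orthonormal $u,v$, and these matrices span the traceless symmetric matrices. Finally, the displayed matrix has positive trace, because $\lambda\ge0$ and $\lambda\neq0$. ■

The approximate problem is governed by the function

$$t(n,g)=\sum_{j\ge1}\max\{n-jg,0\},\qquad g\in[1,n],$$

which is continuous in $g$. If $\xi$ is the fractional part of $n/g$, summation gives $t(n,g)=\frac{n^2}{2g}-\frac n2+\frac g2\xi(1-\xi)$. In particular,

$$\frac{n^2}{2g}-\frac n2\le t(n,g)\le\frac{n^2}{2g}. \tag{3}$$

For an integer $g$, divide the tasks into groups according to their residues modulo $g$. Then $t(n,g)$ counts the pairs of distinct tasks in a common group. Let $\mathcal B_g$ be the space of symmetric matrices whose entries vanish between different groups. Its dimension is $t(n,g)+n$.

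## 3. A Turán Theorem for Subspaces of Matrices

In this section we show that a subspace of small dimension is always orthogonal to a matrix with a very unbalanced spectrum.

**Theorem 3** *Let $g\in(1,n]$ be real, let $s\in(0,\infty]$, and let $\mathcal S\subseteq M_{n,n}$ be a subspace with $\dim\mathcal S\le t(n,g)$. Then there is a nonzero $H\in\mathbf S^n$, of trace zero and orthogonal to $\mathcal S$, such that*

$$\|H_+\|_s\ge(g-1)^{|1-1/s|}\,\|H_-\|_s. \tag{4}$$

We first explain the link with graphs. Turán's theorem says that, for integer $g$, a graph on $n$ vertices with independence number at most $g$ has at least $t(n,g)$ edges. Given an independent set of size $g$, let $H$ have ones in the off-diagonal positions indexed by that set and zeros elsewhere. This matrix is orthogonal to all matrices supported on the edges and the diagonal. Its nonzero eigenvalues are $g-1$, once, and $-1$, with multiplicity $g-1$. So $H$ or $-H$ gives equality in (4).

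For a general subspace, we find $H$ in the form $VV^\top-B$ by solving a variational problem. At a maximum, $k$ constraints can block at most $k$ directions of ascent. We weight the columns of $V$ so that this count becomes a lower bound on $\operatorname{tr}B^s$.

**Proof of Theorem 3** It suffices to treat finite $s\ne1$. The other two cases follow by normalizing $\|H\|_2=1$ and taking a limit point as $s\to1$ or $s\to\infty$.

Let $S_1,\dots,S_k$ be the symmetric parts of a basis of $\mathcal S$. Let $P$ be the orthogonal projection of $\mathbf S^n$ onto the span of $\mathrm{Id},S_1,\dots,S_k$. Put $r=\lfloor n/g\rfloor$ and $N=r(r+1)/2$. Since $t(n,g)=nr-gN$, the hypothesis reads

$$nr-k\ge gN. \tag{5}$$

*Step 1: the variational problem.* Let $\chi(b)=b^s/(s(s-1))$ for $b\ge0$. Its derivative $\chi'(b)=b^{s-1}/(s-1)$ is strictly increasing on $(0,\infty)$. For $j\in\mathbb N_r$, put $\tau_j=\chi'(j^{1/s})$, and let $T=\operatorname{Diag}(\tau_j)$. For $\varepsilon\in(0,1]$, we maximize

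$$\Psi(V,B)=\langle V,VT\rangle-\operatorname{tr}\chi(B)-\frac1{2\varepsilon}\|P(VV^\top-B)\|_2^2$$

over $V\in M_{n,r}$ and $B\in\mathbf S^n_+$.

Write $x=\|V\|_2^2$ and $z=\operatorname{tr}B$. Since $P(\mathrm{Id})=\mathrm{Id}$, the penalty is at least $(x-z)^2/(2n)$. Thus there are $C_1,C_2>0$, independent of $\varepsilon$, such that

$$\Psi(V,B)\le\operatorname{sign}(s-1)\,(C_1x-C_2z^s)-\frac{(x-z)^2}{2n}.$$

Writing $x=z+(x-z)$ shows that the right side tends to $-\infty$ as $x+z\to\infty$. As $\Psi(0,0)=0$, maximizers exist and lie in a bounded set independent of $\varepsilon$. Fix one, and put

$$H=VV^\top-B,\qquad R=P(H)/\varepsilon.$$

Boundedness and the inequality $\Psi(V,B)\ge0$ give

$$\|P(H)\|_2^2=O(\varepsilon). \tag{6}$$

*Step 2: varying $B$.* For skew-symmetric $K$, the derivative of $\Psi(V,e^{\delta K}Be^{-\delta K})$ at $\delta=0$ is $\langle RB-BR,K\rangle$. It must vanish, so $R$ and $B$ commute. Let $\rho_i$ and $b_i$ be their eigenvalues in a common orthonormal eigenbasis.

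Varying $b_i$ alone shows that $\rho_i=\chi'(b_i)$ if $b_i>0$. If $b_i=0$, it shows that $\rho_i\le\chi'(0^+)<\tau_1$. Consequently,

$$\rho_i\ge\tau_j\ \Rightarrow\ b_i^s\ge j,\qquad\quad\rho_i=\tau_j\ \Rightarrow\ b_i^s=j. \tag{7}$$

*Step 3: varying $V$.* The operator $\Lambda(Z)=ZT-RZ$ on $M_{n,r}$ is self-adjoint. Its eigenvalues are the $nr$ numbers $\tau_j-\rho_i$. Expansion gives

$$\Psi(V+\delta Z,B)-\Psi(V,B)=2\delta\langle Z,\Lambda V\rangle+\delta^2\Big(\langle Z,\Lambda Z\rangle-\frac{\|P(VZ^\top+ZV^\top)\|_2^2}{2\varepsilon}\Big)+O(\delta^3).$$

Hence $\Lambda V=0$. Moreover, if $Z$ is orthogonal to $V,S_1V,\dots,S_kV$, then $P(VZ^\top+ZV^\top)=0$, and so $\langle Z,\Lambda Z\rangle\le0$.

Consider the span of the eigenvectors of $\Lambda$ with positive eigenvalues. It is orthogonal to $V$, because $\Lambda V=0$. If its dimension exceeded $k$, it would contain a nonzero $Z$ orthogonal to every $S_\ell V$, which is impossible. Therefore

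$$\#\{(i,j):\rho_i<\tau_j\}\le k. \tag{8}$$

By (7), each $i$ satisfies $\rho_i\ge\tau_j$ for at most $b_i^s$ values of $j$. Summing over $i$ and using (8) and (5), we obtain

$$\sum_ib_i^s\ge nr-k\ge gN. \tag{9}$$

*Step 4: the spectrum of $H$.* The equation $\Lambda V=0$ says that the columns of $V$ satisfy $Rv_j=\tau_jv_j$. They are therefore orthogonal, and $Bv_j=j^{1/s}v_j$ by (7). We may choose the common eigenbasis to include the normalized nonzero columns of $V$. Then $VV^\top$ is diagonal too, with entries $a_i\ge0$, and $H$ has eigenvalues $h_i=a_i-b_i$.

The indices with $a_i>0$ correspond to distinct columns of $V$, so

$$\sum_{h_i>0}b_i^s\le\sum_{a_i>0}b_i^s\le1+\dots+r=N. \tag{10}$$

Together with (9), this yields

$$\nu:=\|H_-\|_s^s\ge\sum_{a_i=0}b_i^s\ge(g-1)N. \tag{11}$$

Whenever $h_i\neq0$ we have $b_i>0$, and hence $\rho_i=\chi'(b_i)$. The identity $\langle R,H\rangle=\varepsilon\|R\|_2^2$ thus gives

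$$\frac1{s-1}\Big(\omega-\sum_{h_i<0}b_i^{s-1}|h_i|\Big)\ge0,\qquad\text{where }\ \omega=\sum_{h_i>0}b_i^{s-1}h_i.$$

Since $|h_i|\le b_i$ when $h_i<0$, it follows that $\omega\ge\nu$ if $s>1$, and that $\omega\le\nu$ if $s<1$.

If $s>1$, Hölder's inequality and (10) give $\nu\le\omega\le N^{1-1/s}\|H_+\|_s$. By (11),

$$\|H_+\|_s\ge(\nu/N)^{1-1/s}\nu^{1/s}\ge(g-1)^{1-1/s}\|H_-\|_s.$$

If $s<1$, they give

$$\|H_+\|_s^s=\sum_{h_i>0}(b_i^{s-1}h_i)^s(b_i^s)^{1-s}\le\nu^sN^{1-s},$$

and so $\|H_-\|_s\ge(\nu/N)^{1/s-1}\|H_+\|_s\ge(g-1)^{1/s-1}\|H_+\|_s$.

Finally, take a limit point of $H$ as $\varepsilon\to0$. It satisfies $P(H)=0$ by (6), and it is nonzero by (11). It satisfies (4) if $s>1$, and its negative does if $s<1$. ■

The proof applies equally to complex Hermitian matrices $S_1,\dots,S_k$. We take $V$ complex, $B$ Hermitian and $K$ skew-Hermitian, and use the real part of the trace inner product. Each eigenvalue $\tau_j-\rho_i$ of $\Lambda$ then contributes two real dimensions, so the right side of (8) becomes $k/2$. Hence *in the Hermitian case the conclusion holds whenever $k\le2t(n,g)$*.

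This has two consequences outside learning. A density matrix is a positive semidefinite matrix $A$ of trace one. Its Rényi entropy of order $s$ is $(1-s)^{-1}\log\operatorname{tr}A^s$, extended by continuity to $s=1$ and $s=\infty$. A non-commutative graph is a complex space $\mathcal G$ of $n\times n$ matrices which contains $\mathrm{Id}$ and is closed under adjoints. Duan, Severini and Winter (2013) define its Lovász number as

$$\vartheta(\mathcal G)=\max\{\|\mathrm{Id}+H\|_\infty:H\perp\mathcal G,\ \mathrm{Id}+H\succeq0\}.$$

**Corollary 4** *(a) For any $k$ Hermitian $n\times n$ matrices $S_\ell$ and any $s\in(0,\infty]$, there are density matrices $A,B$ with $\operatorname{tr}(S_\ell A)=\operatorname{tr}(S_\ell B)$ for all $\ell$ whose entropies of order $s$ differ by at least $\log\frac{n^2}{k+n}$.*

*(b) Every non-commutative graph satisfies $\vartheta(\mathcal G)\ge n^2/(\dim\mathcal G+n-1)$.*

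**Proof** Put $g=n^2/(k+n)$. We may assume $g>1$, and $k\le2t(n,g)$ by (3).

For (a) with finite $s\neq1$, take $H$ from the theorem, and change its sign if $s<1$. Set $A=gH_+$ and $B=H_++(g-1)H_-$. Then $A-B=(g-1)H$, so we can scale both matrices to have trace one. By (4),

$$\operatorname{tr}B^s=\operatorname{tr}H_+^s+(g-1)^s\operatorname{tr}H_-^s$$

is at most $g\operatorname{tr}H_+^s=g^{1-s}\operatorname{tr}A^s$ if $s>1$, and at least this quantity if $s<1$. In both cases the entropies differ by at least $\log g$. The orders $1$ and $\infty$ follow by compactness.

For (b), let $k=\dim\mathcal G-1$ and complete $\mathrm{Id}$ to a Hermitian basis of $\mathcal G$. Apply the theorem with $s=\infty$ and normalize $\|H_-\|_\infty=1$. ■

When $g$ divides $n$, the complex block diagonal matrices with $g$ equal blocks have dimension $n^2/g$ and Lovász number $g$. By Lemma 7 below, applied to $A^{1/2}$ and $B^{1/2}$, density matrices with the same diagonal blocks have entropies within $\log g$ of each other for $s\ge1/2$. So part (b), and part (a) for these orders, are asymptotically sharp when $g=o(n)$.

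## 4. Representer Theorems with Few Parameters

We now return to learning. We first turn Theorem 3 into a lower bound and then show that grouping matches it.

### 4.1 Lower Bounds

A matrix with unbalanced spectrum yields a hard problem with a single measurement.

**Lemma 5** *Let $H\in\mathbf S^n$ be orthogonal to $\mathcal S$, with $H_+,H_-\ne0$, and let $\kappa^2=\|H_+\|_{q/2}/\|H_-\|_{q/2}$. Then $\alpha_p(\mathcal S)\ge\frac12\sqrt{1+\kappa^2}$. If $p\in\{1,\infty\}$, then $\alpha_p(\mathcal S)\ge\frac12(1+\sqrt{1+\kappa^2})$. Both bounds are witnessed with $m=1$.*

**Proof** Let $F=H_+^{1/2}$ and $G=H_-^{1/2}$, padded with zero rows to lie in $M_{d,n}$. Scale $H$ so that $\|G\|_q=1$ and $\|F\|_q=\kappa$. Since $F$ and $G$ have orthogonal row spaces and orthogonal column spaces,

$$\|\xi F/\kappa+\eta G\|_q=\|(\xi,\eta)\|_q\qquad\text{for all }\xi,\eta\in\mathbb R. \tag{12}$$

For $a>0$, take the input $X=aF+G$ and the output $y=1$. Then $\phi=1/\|X\|_q=1/\|(a\kappa,1)\|_q$.

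Let $W=cXR$ be an interpolant with $R\in\mathcal S$. Because $X^\top(F/a-G)=H$, we have $\langle W,F/a-G\rangle=c\langle R,H\rangle=0$. Combined with $\langle W,X\rangle=1$, this gives

$$\langle W,F\rangle=\frac a{1+a^2},\qquad\langle W,G\rangle=\frac1{1+a^2}.$$

Testing $W$ against the matrices in (12) gives $\|W\|_p\ge\|(a/\kappa,1)\|_p/(1+a^2)$. Therefore

$$\alpha_p(\mathcal S)\ge\frac{\|(a\kappa,1)\|_q\,\|(a/\kappa,1)\|_p}{1+a^2}. \tag{13}$$

At $a=1$ the right side is $\|(\kappa,1)\|_q\|(\kappa,1)\|_p/(2\kappa)$. One of these two norms is at least $\sqrt{1+\kappa^2}$ and the other is at least $\kappa$. This proves the first claim.

The right side of (13) is at least $(a^2+a\kappa)/(1+a^2)$ for $p=1$, and at least $(1+a\kappa)/(1+a^2)$ for $p=\infty$. Each of these has maximum $\frac12(1+\sqrt{1+\kappa^2})$ over $a>0$. ■

**Theorem 6** *Let $g\in(1,n]$ be real and $\dim\mathcal S\le t(n,g)$. Then*

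$$\alpha_p(\mathcal S)\ge\frac{g^\theta}2\quad\text{for }p\in[1,\infty],\qquad\quad\alpha_p(\mathcal S)\ge\frac{1+\sqrt g}2\quad\text{for }p\in\{1,\infty\}.$$

**Proof** Apply Theorem 3 with $s=q/2$, so that $|1-1/s|=2\theta\le1$. The resulting $H$ is nonzero and traceless, so both $H_+$ and $H_-$ are nonzero. In Lemma 5 we then have $1+\kappa^2\ge1+(g-1)^{2\theta}\ge g^{2\theta}$. ■

### 4.2 Grouping the Tasks

Fix an integer $g\in\mathbb N_n$. Let $W^{(\ell)}$ denote the submatrix formed by the columns of $W$ in the $\ell$-th group, and let $W^*$ be the conjugate transpose of $W$.

**Lemma 7** *Let $Z,W$ be real or complex $d\times n$ matrices with $Z^{(\ell)*}Z^{(\ell)}\preceq W^{(\ell)*}W^{(\ell)}$ for all $\ell\in\mathbb N_g$. Then $\|Z\|_p\le g^\theta\|W\|_p$ for all $p\in[1,\infty]$. In the real case, $\|Z\|\le\sqrt g\,\|W\|$ for every OI-norm.*

**Proof** The hypothesis gives contractions $C_\ell$ with $Z^{(\ell)}=C_\ell W^{(\ell)}$. Define a linear map $\Gamma$ on complex matrices by $(\Gamma Y)^{(\ell)}=C_\ell Y^{(\ell)}$. It does not increase the Frobenius norm, and

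$$\|\Gamma Y\|_\infty^2\le\sum_\ell\|Y^{(\ell)}\|_\infty^2\le g\|Y\|_\infty^2.$$

The adjoint of $\Gamma$ has the same form, so $\|\Gamma Y\|_1\le\sqrt g\|Y\|_1$ as well. Both claims now follow from facts (A1) and (A2) in the appendix. ■

**Theorem 8** *For every OI-norm, $\alpha(\mathcal B_g)\le(1+\sqrt g)/2$, with equality for the trace norm and the spectral norm. Moreover, $\alpha_p(\mathcal B_g)\le(1+g^\theta)/2$ for all $p\in[1,\infty]$. These bounds hold even if $R$ is required to be positive definite.*

**Proof** Let $\hat W$ solve (1). For $\varepsilon>0$, consider the compact convex set

$$\mathcal Q=\{Q\in\mathcal B_g:Q\succeq\varepsilon\,\mathrm{Id},\ \operatorname{tr}Q=1+n\varepsilon\}.$$

For $Q\in\mathcal Q$, let $W_Q$ minimize $\langle W,WQ\rangle$ subject to $I(W)=y$. This matrix depends continuously on $Q$, and $W_QQ$ is orthogonal to the null space of $I$. Hence $W_Q=I^*(c)Q^{-1}$ for some $c$. Since $Q^{-1}\in\mathcal B_g$, this is the required form.

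Put $Z_Q=2W_Q-\hat W$ and $\Delta(Q)=Z_Q^\top Z_Q-\hat W^\top\hat W$. With $D=\hat W-W_Q$, we have $\hat W=W_Q+D$, $Z_Q=W_Q-D$ and $\langle D,W_QQ\rangle=0$. It follows that

$$\langle\Delta(Q),Q\rangle=0\qquad\text{for all }Q\in\mathcal Q. \tag{14}$$

Let $\Pi$ be the nearest point map from $\mathbf S^n$ onto $\mathcal Q$. By Brouwer's theorem, $Q\mapsto\Pi(Q+\Delta(Q))$ has a fixed point $Q$. At this point $\langle\Delta(Q),Q'-Q\rangle\le0$ for every $Q'\in\mathcal Q$, so $\langle\Delta(Q),Q'\rangle\le0$ by (14). Choose $Q'=vv^\top+\varepsilon\,\mathrm{Id}$, where $v$ is any unit vector supported on one group. Then

$$v^\top\Delta(Q)v\le-\varepsilon\operatorname{tr}\Delta(Q)\le\varepsilon\|\hat W\|_2^2.$$

Thus, as $\varepsilon\to0$, the matrices $Z_Q$ at the fixed points stay bounded. Any limit point $Z$ satisfies the hypothesis of Lemma 7 with $W=\hat W$. Since $W_Q=(\hat W+Z_Q)/2$, we obtain

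$$\phi_{\mathcal B_g}(I,y)\le\tfrac12(\|\hat W\|+\|Z\|),$$

and Lemma 7 gives both upper bounds.

Equality is trivial for $g=1$. For $g\ge2$, let $H$ have ones in the off-diagonal positions of its leading $g\times g$ block and zeros elsewhere. It is orthogonal to $\mathcal B_g$. Lemma 5 applies with $\kappa^2=g-1$, using $H$ for $p=1$ and $-H$ for $p=\infty$. ■

Together, the two theorems answer our question.

**Corollary 9** *(a) Let $p\in\{1,\infty\}$ and $g\in\mathbb N_n$. The least dimension $k^*$ of a space $\mathcal S$ with $\alpha_p(\mathcal S)\le(1+\sqrt g)/2$ satisfies*

$$t(n,g)\le k^*\le t(n,g)+n.$$

*In particular, $|k^*-n^2/(2g)|\le n$.*

*(b) Fix $p\in[1,\infty]\setminus\{2\}$. If $k/n\to\infty$ and $k/n^2\to0$, then, uniformly in $d\ge n$,*

$$\inf_{\dim\mathcal S\le k}\alpha_p(\mathcal S)=\Big(\frac12+o(1)\Big)\Big(\frac{n^2}{2k}\Big)^{|1/p-1/2|}.$$

**Proof** The upper bound in (a) is Theorem 8. If $\dim\mathcal S<t(n,g)$, then $g<n$, and by continuity $\dim\mathcal S\le t(n,g')$ for some $g'\in(g,n]$. Theorem 6 then gives $\alpha_p(\mathcal S)>(1+\sqrt g)/2$. The last assertion of (a) follows from (3).

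For (b), use Theorem 6 with $g=n^2/(2k+n)$ and Theorem 8 with $g=\lceil n^2/(2k-2n)\rceil$. The dimension conditions hold by (3). Both values of $g$ are asymptotic to $n^2/(2k)$, which tends to infinity. ■

For example, tolerating a factor of two in the trace norm reduces the number of coupling parameters from about $n^2/2$ to about $n^2/18$, and no further.

### 4.3 General Families of Kernels

One may hope to do better with kernels that also act on the rows. Let $\mathcal L$ be any $k$-dimensional space of linear maps from $M_{d,n}$ to itself, with $k\ge1$. Define $\phi_{\mathcal L}$ and $\alpha_p(\mathcal L)$ as in Definition 1, using the matrices $W=K(I^*(c))$ with $K\in\mathcal L$. This covers every method that learns a linear combination of $k$ matrix-valued linear kernels. When there are many features, the extra freedom does not improve on our lower bounds.

**Theorem 10** *Let $g\in(1,n]$. If $k\le t(n,g)$ and $d\ge3k^2n^5$, then $\alpha_p(\mathcal L)$ satisfies the bounds of Theorem 6.*

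**Proof** A linear map on $M_{d,n}$ is described by $n^2$ blocks of size $d\times d$, one for each pair of input and output columns. A basis of $\mathcal L$ has $L=kn^2\ge4$ blocks in all, and $(2L+1)(L+1)(n-1)<3L^2n\le d$.

By Lemma 12 in the appendix, there is $U\in M_{d,n}$ with orthonormal columns such that $U^\top MU$ is a multiple of $\mathrm{Id}$ for each block $M$. Hence

$$U^\top K(UX)=XR_K\qquad\text{for all }X\in M_{n,n},\ K\in\mathcal L,$$

where the matrices $R_K$ form a space $\mathcal S$ of dimension at most $k$.

Let $X\in M_{n,n}$ be the single input witnessing Theorem 6 for $\mathcal S$, and use $UX$ as the input for $\mathcal L$. This leaves $\phi$ unchanged. If $W=cK(UX)$ is an interpolant, then $U^\top W=cXR_K$ is an interpolant for the input $X$. Since $\|W\|_p\ge\|U^\top W\|_p$, the bounds carry over. ■

For $p\le2$, a different argument removes the condition on $d$ at the cost of a logarithm. It applies even when the kernels are designed after the inputs are known.

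**Theorem 11** *There is an absolute constant $\delta>0$ and, for all $d\ge n\ge2$, a single operator $I$ such that*

$$\sup_y\frac{\phi_{\mathcal L}(I,y)}{\phi(I,y)}\ge\delta\min\Big\{n,\frac{n^2}{k\log n}\Big\}^\theta$$

*for every Schatten norm with $p\in[1,2]$ and every space $\mathcal L$ of dimension $k\ge1$.*

**Proof** We use inputs supported on the first $n$ rows. Deleting the other rows of $W$ does not increase its norm, so we may assume $d=n$. Let $\mathcal N$ and $\delta_0$ be as in (A3), and let $X_1,\dots,X_m$ be a basis of $\mathcal N^\perp$. By Hölder's inequality,

$$\|Z\|_p\ge\delta_0n^\theta\|Z\|_2\qquad\text{whenever }I(Z)=0. \tag{15}$$

Put $\eta=\delta_0/3$ and $b=\lceil Ck(\log n)/n\rceil$, with $C$ a large absolute constant. It suffices to bound the supremum below by a constant times $(n/b)^\theta$. Since the supremum is at least one, we may assume $n\ge3$ and $b<n$, and so $k\le n^2$.

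Add the identity to $\mathcal L$. Its elements are then described by $k+1$ coordinates, and the invertible ones are dense. For invertible $K$, let $P_K$ be the orthogonal projection onto $K(\mathcal N^\perp)^\perp$, which has rank at least $\delta_0n^2$. By Cramer's rule, the $n^4$ entries of $P_K$ are quotients of polynomials of degree at most $2n^2$ in the coordinates of $K$, with a common positive denominator.

Compare each entry with each multiple of $\eta/n^2$ in $[-1,1]$. By (A4), at most $n^{C'k}$ patterns occur, with $C'$ absolute. Two projections with the same pattern differ by at most $\eta$ in operator norm. Choose one projection for each pattern.

Let $W_0=b^{-1/2}UDV^\top$, where $D$ is a fixed orthogonal projection of rank $b$ and $U,V$ are independent uniform rotations. Then $\|W_0\|_2=1$ and $\|W_0\|_p=b^\theta$. The entries of $W_0$ are centered and uncorrelated, with variance $n^{-2}$. So every chosen projection $P_K$ satisfies

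$$\mathbb E\|P_KW_0\|_2\ge\mathbb E\|P_KW_0\|_2^2\ge\delta_0=3\eta.$$

The function $(U,V)\mapsto\|P_KW_0\|_2$ is $\sqrt{2/b}$-Lipschitz. By (A5), it is below $2\eta$ with probability at most $\exp(-(n-2)b\eta^2/48)$. If $C$ is large enough, a union bound gives one $W_0$ for which this happens for none of the chosen projections. This $W_0$ has Frobenius distance at least $\eta$ from $K(I^*(c))$ for all $c$ and all invertible $K\in\mathcal L$. By continuity, the same holds for all $K\in\mathcal L$.

Let $\alpha$ exceed the supremum in the theorem. Then some $W=K(I^*(c))$ satisfies $I(W)=I(W_0)$ and $\|W\|_p\le\alpha b^\theta$; if $I(W_0)=0$, take $W=0$. By (15),

$$2\alpha b^\theta\ge\|W-W_0\|_p\ge\delta_0\eta\,n^\theta,$$

which is the required bound. ■

### 4.4 Related Work

The representation (2) is due to Argyriou et al. (2010). Argyriou et al. (2009), Yu et al. (2013) and Argyriou and Dinuzzo (2014) characterize the regularizers for which a given form of representer theorem holds exactly. The matrix $R$ is learned as an output kernel by Ciliberto et al. (2015) and Jawanpuria et al. (2015), and Kang et al. (2011) penalize the trace norms of groups of tasks. As far as we know, the trade-off between the dimension of the family and the approximation factor has not been studied.

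The closest earlier results to Theorem 3 are the rank bounds of Friedland and Loewy (1976), Barvinok (1995) and Pataki (1998). They provide $A\succeq0$ of trace $n$ and rank at most about $\sqrt{2k}$ with $A-\mathrm{Id}\perp\mathcal S$. This gives (4) for $s=\infty$ with $g\approx n/\sqrt{2k}$, the square root of the correct value. Li and Woodruff (2016) determine the size of randomized linear sketches for the spectral norm, in a model where the sketch need not succeed on all matrices at once.

Weaver (2019) studies a Turán problem for non-commutative graphs in terms of quantum anticliques. These can already be absent in dimension $n$, so they do not yield Corollary 4(b). Carmeli et al. (2017) ask which properties of a state can be decided without determining the state. Corollary 4(a) is a quantitative result of this kind.

Several ideas in our proofs come from elsewhere. Second-order conditions in the variable $V$ are familiar from Burer and Monteiro (2003) and Boumal et al. (2016). The equally spaced thresholds in (7) were suggested by the uniform strategies of General Lotto games (Hart, 2008). Identity (14) plays the role of Walras' law in the equilibrium argument of Gale (1955). Lemma 12 is a real version of a construction of Knill et al. (2000).

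## 5. Conclusion and Future Work

We have determined, to leading order, how many coupling parameters a representer theorem needs in order to approximate minimal Schatten norm interpolation. Fixed groups of tasks are asymptotically optimal among all linear spaces of coupling matrices. With enough features, they are asymptotically optimal among all linear families of kernels.

Some gaps remain. The dimension in Corollary 9(a) is known only up to $n$, and for $1<p<\infty$ the factors in Theorems 6 and 8 differ by $1/2$. The guarantee for grouping holds for all data, whereas our lower bounds use general input matrices. We do not know whether the same constants hold for the rank-one inputs of multi-task regression. It would also be useful to find the best spaces for other OI-norms, and an efficient way to compute the matrix $R$ in Theorem 8.

## Appendix A.

We state the published results used in Section 4, followed by the compression lemma.

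**(A1)** Suppose a linear map on complex $d\times n$ matrices has norm at most $M_i$ for the Schatten $p_i$-norm, $i=0,1$. If $1/p=(1-\xi)/p_0+\xi/p_1$ with $\xi\in[0,1]$, then it has norm at most $M_0^{1-\xi}M_1^\xi$ for the Schatten $p$-norm (Simon, 2005, Chapter 2).

**(A2)** A linear map on $M_{d,n}$ with norm at most $M$ for both the trace norm and the spectral norm has norm at most $M$ for every OI-norm. This follows from Fan's dominance theorem, since the sum of the $j$ largest singular values of $Y$ equals $\min\{\|Y'\|_1+j\|Y''\|_\infty:Y=Y'+Y''\}$ (Bhatia, 1997, Section IV.2).

**(A3)** There is an absolute constant $\delta_0>0$ such that $M_{n,n}$ has a proper subspace $\mathcal N$ of dimension at least $\delta_0n^2$ on which $\|Z\|_1\ge\delta_0\sqrt n\,\|Z\|_2$ (Figiel et al., 1977; Szarek and Tomczak-Jaegermann, 1980).

**(A4)** If $M\ge k\ge2$, then $M$ real polynomials of degree at most $D$ in $k$ variables have at most $(50DM/k)^k$ sign patterns in $\{-,0,+\}^M$ (Matoušek, 2002, Theorem 6.2.1).

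**(A5)** Let $U,V$ be independent and uniform on $SO(n)$, and let $F$ be $L$-Lipschitz for the Frobenius metric on pairs. Then $F(U,V)\le\mathbb EF-\eta$ with probability at most $\exp(-(n-2)\eta^2/(24L^2))$ (Meckes, 2019, Theorem 5.17).

**Lemma 12** *Let $M_1,\dots,M_L$ be real $d\times d$ matrices, with $d>(2L+1)(L+1)(n-1)$. Then some $U\in M_{d,n}$ with orthonormal columns makes every $U^\top M_\ell U$ a multiple of $\mathrm{Id}$.*

**Proof** Choose $(L+1)(n-1)+1$ unit vectors $z_j$ in succession, each orthogonal to $z_i$, $M_\ell z_i$ and $M_\ell^\top z_i$ for all $i<j$ and all $\ell$. The bound on $d$ makes this possible.

Tverberg's theorem (1966) states that this many points of $\mathbb R^L$ can be partitioned into $n$ classes whose convex hulls have a common point. Apply it to the points $(z_j^\top M_\ell z_j)_{\ell\in\mathbb N_L}$. Let $J_1,\dots,J_n$ be the classes, $\zeta$ the common point, and $\mu_j$ the convex weights expressing $\zeta$ within each class. The vectors $u_a=\sum_{j\in J_a}\sqrt{\mu_j}\,z_j$ are orthonormal, and the matrix $U$ with these columns satisfies $U^\top M_\ell U=\zeta_\ell\,\mathrm{Id}$. ■
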